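# Heterogeneity and the Bit Complexity of Robust Federated Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider clients that sample disjoint sets of arms and must identify the best arm through a server. Mitra, Pappas and Hassani introduced arm-heterogeneity indices for this problem and showed that small indices shorten the run of one particular algorithm. We ask how much communication heterogeneity can save for *any* algorithm, and determine the answer to first order. Let $\Delta$ be the gap between the two best arms, and require the expected number of pulls to be $\Delta^{-2-o(1)}$. We associate with each client an interval of binary digits, whose length is governed by the heterogeneity indices. The number of bits that must be uploaded is the length of the union of these intervals, up to $o(\log(1/\Delta))$. One algorithm attains this value without knowing the instance. For two clients whose best means are $d$ apart and whose indices both equal $\sigma\ge1$, the value is $\min\{2\log_2\sigma,\log_2(1/d)\}$. The formula also shows that lowering an index can increase the communication required. Finally, we prove that the same number of bits is necessary and sufficient when each arm-set is sampled by a group with a Byzantine minority.

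## 1 Introduction

In federated best-arm identification, the arms of a stochastic bandit are divided among several clients, and a server must find the arm with the highest mean. Mitra, Pappas and Hassani [1] proposed this model, together with *arm-heterogeneity indices* that compare gaps within an arm-set to gaps between arm-sets. Their algorithm, Fed-SEL, needs fewer rounds when the indices are small, and only one when none exceeds 1. They also suggest that the information exchanged should grow with the logarithm of the inverse gap.

These results leave open whether the indices measure the problem or only the algorithm. In Fed-SEL, every client identifies its own best arm before it speaks. A client with a small index therefore saves communication by sampling more than the global task may require. This leads to the following question.

*If an algorithm may not waste samples, how many bits does heterogeneity save?*

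In this paper, we answer the question with the exact leading constant, for every fixed number of clients and every pattern of gaps. The answer is governed by the indices of [1], although it is not monotone in them.

### 1.1 Contributions

• **An Exact Formula:** We define a quantity $\Lambda$ from the gaps of an instance, and prove that the bit complexity of sample-efficient identification is $\Lambda+o(\log(1/\Delta))$. The ratio $\Lambda/\log_2(1/\Delta)$ ranges over all of $[0,1]$.

• **Algorithm:** We develop Fed-AUDIT, which attains $\Lambda$ on all instances simultaneously (Theorem 1). It ranks the clients by cheap randomized comparisons, and then checks the ranking with hash bits that are shared across clients and stages.

• **Lower Bound:** Theorem 2 gives the matching converse for arbitrary interactive, randomized algorithms with an unlimited downlink.

• **Robustness:** With $2f+1$ clients per arm-set, of which $f$ may be Byzantine, the total number of bits is unchanged to first order (Theorem 3).

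### 1.2 Related Work

• **Bits in Best-Arm Identification:** After an unquantized first report, Fed-SEL [1] sends logarithmically many bits per client in each round. The ICQ scheme [2], for one arm per agent, sends a constant number of bits in each of its geometrically spaced rounds. This gives order $\log(1/\Delta)$ bits for each close competitor. The work [3] limits feedback to one bit per sample. These works do not lower-bound the total number of bits.

• **Communication Lower Bounds:** For a common arm-set, [4] gives a lower bound on bits in terms of the speedup and the number of arms sought. For regret minimization in linear bandits, [5] gives one that is logarithmic in the horizon. Lower bounds on rounds appear in [6, 7]. We know of no earlier lower bound involving the indices of [1], and no earlier algorithm whose leading bit cost adapts to them optimally.

• **Stopping Times:** We measure samples in expectation, as in [7, 9]. This is stronger than the high-probability guarantees of [1, 2], since successive elimination can run forever with positive probability [8].

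• **Borrowed Techniques:** Our algorithms use the first-difference protocol of [10, 11], random triangular scrambling of digits [14], quantization by residues [15], and blockwise checking with elimination of faulty parties [16]. Our lower bound uses a change of measure [9] and the product structure of transcripts [12]. That error probability $\varepsilon$ costs order $\log(1/\varepsilon)$ bits is familiar in communication complexity; see [13] for a recent statistical example.

## 2 Problem Formulation

There are $N\ge2$ clients with disjoint arm-sets $\mathcal A_1,\dots,\mathcal A_N$. Each arm-set has at least two arms, and there are $n$ arms in total. Arm $\ell$ yields independent rewards in $[0,1]$ with mean $r_\ell$. An *instance* $\nu$ specifies the reward distributions and has a unique best arm $a^*$. For the analysis only, we number the clients so that $a^*\in\mathcal A_1$.

Let $m_i$ be the largest mean in $\mathcal A_i$. The *local gap* $g_i$ is the difference between the two largest means in $\mathcal A_i$. The *cross gaps* $d_i$ and the *global gap* $\Delta$ are
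$$d_i=m_1-m_i\quad(i\ne1),\qquad d_1=\min_{i\neq1}d_i,\qquad \Delta=\min\{g_1,d_1\}.$$
The arm-heterogeneity indices of [1] are $\sigma_{i1}=g_i/d_i$ and $\sigma_{1i}=g_1/d_i$, for $i\ne1$. Smaller indices mean more heterogeneity.

We write $\log$ for $\log_2$, and set $\log^+x=\log\max\{1,x\}$ and $L=\log(1/\Delta)$. The letter $C$ denotes an absolute constant that may change between occurrences.

**Communication model:** In each step, the server selects a client and sends it an arbitrary message. The client makes any finite, adaptively chosen number of pulls and returns one bit. Eventually the server outputs an arm. All parties may randomize. The server observes only the returned bits, so timing carries no information. Let $B$ be the total number of returned bits and $T$ the total number of pulls. As in [1, 2], downlink bits are not counted.

An algorithm is *$(0,\delta)$-PAC* if, on every instance, it terminates and outputs $a^*$ with probability at least $1-\delta$.

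**Definition 1 (Sample-Efficiency).** Let $K:(0,1]\to[1,\infty)$ be non-increasing. An algorithm has *overhead* $K$ if $\mathbb E[T]\le K(\Delta)/\Delta^2$ on every instance. It is *sample-efficient* if this holds with $\log K(x)=o(\log(1/x))$ as $x\to0$.

The exponent 2 cannot be improved even by a centralized learner [9].

**Problem 1.** For fixed $n$ and $\delta$, determine the number of bits needed by sample-efficient $(0,\delta)$-PAC algorithms, as a function of the gaps $(g_i,d_i)_{i\in[N]}$.

## 3 Federated Identification with Audits

We begin with an informal calculation that motivates the algorithm.

**Example:** Two clients have local gaps $g$ and cross gap $d<g$, so both indices equal $\sigma=g/d$. They need about $d^{-2}$ pulls. Had their best means been far apart, $g^{-2}$ pulls would have sufficed. They can therefore afford to mistake distant means for close ones with probability about $\sigma^{-2}$, and a hash of $2\log\sigma$ bits achieves this. If that is more than $\log(1/d)$ bits, sending the mean itself is cheaper.

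A general algorithm must move between these two options as it learns the gaps, without discarding bits already sent. We use two tools.

**Comparisons:** There is a public-coin protocol with $O(\log(k/\varepsilon))$ bits that, with probability at least $1-\varepsilon$, finds the first position where two distinct $k$-digit strings differ [10, 11]. We run it through the server with fresh coins, and then have both clients reveal their digits at the reported position. If these agree, the outcome is "equal". Otherwise the outcome is a position where the strings do differ. The comparison is *right* if it correctly reports equality or the first difference.

**Tags:** The server draws independent uniform vectors $u_p\in\{0,1\}^{p-1}$, $p\ge1$, once for the whole run. The $p$-th *tag* of a binary string $x$ is
$$\tau_p(x)=x_p+\langle u_p,(x_1,\dots,x_{p-1})\rangle \pmod 2.$$
We write $I(p,w)=\{q\in\mathbb Z:\max\{0,p-w\}<q\le p\}$.

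A *schedule* is a sequence of integers $2=k_1<k_2<\cdots$ with $k_{s+1}\le2k_s$. Given a schedule, put
$$\epsilon_s=2^{2-k_s},\qquad \rho_s=\epsilon_s/k_s^4,\qquad \phi_s=\delta\,2^{-5k_s},\qquad t_s=\lceil\rho_s^{-2}\ln(2n/\phi_s)\rceil .$$

---

**Algorithm 1: Fed-AUDIT**

The server broadcasts the vectors $u_p$ and an independent shift $V$, uniform on $[0,2)$. It keeps a public *board*, initially empty, which holds at most one bit per position. For $s=1,2,\dots$, with $k=k_s$:

1. **Sampling.** Client $i$ samples each of its arms up to $t_s$ pulls and computes the empirical versions $\hat m_i,\hat g_i$ of $m_i,g_i$. It sets $y_i=\lfloor(\hat m_i+V)/\epsilon_s\rfloor$. It is *resolved* if $\hat g_i\ge\epsilon_s$. It sends the width
$$w_i=\big\lceil\log\big(Nk^{12}\hat g_i^{\,2}/\epsilon_{s+1}^2\big)\big\rceil\ \text{ if resolved},\qquad w_i=0\ \text{ otherwise}.$$

2. **Screening.** Each comparison is run with error probability $\delta/(2Nk^3)$. With $N-1$ comparisons, the server selects a *leader* $j$ whose $y_j$ is reportedly largest. For each $i\ne j$, it then compares $y_i+1$ with $y_j$.
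   - If the outcome is "equal", set $z_i=y_i+1$ and $p_i=k$.
   - If it is a position $q$ where $y_i+1$ has digit 0, set $z_i=y_i+1$ and $p_i=q-1$.
   - If it is a position where $y_i+1$ has digit 1, set $z_i=y_i$ and $p_i=k$.

   If $j$ is resolved and every $p_i<k$, **output** the empirically best arm of $j$.

3. **Audit.** Let $J_i=I(p_i,w_i)$ if $p_i<k$, and $J_i=I(k,w_i)\cup I(k,w_j)$ if $p_i=k$. The leader reports whether every bit on the board equals the corresponding tag of $y_j$. If not, the board is erased. The leader then sends its tags at the positions of $\bigcup_{i\ne j}J_i$ missing from the board, and these are added to it. Each $i\neq j$ sends one bit, *objecting* if the tags of $z_i$ disagree with the board somewhere on $J_i$.

4. **Fallback.** If anyone objects, all clients send $y_i$ in full. If some client *dominates*, meaning that it is resolved and its $y$-value exceeds all others by at least 2, **output** its empirically best arm.

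---

**Description of Fed-AUDIT:** The integer $y_i$ consists of the first $k$ binary digits of $(\hat m_i+V)/4<3/4$. Thus $y_i$ and $y_i+1$ are both $k$-digit strings, read from the most significant digit. The string $z_i$ stays with client $i$.

Screening asserts that $z_i$ and $y_j$ share their first $p_i$ digits, and the audit tests this assertion. Whether or not the comparisons are right,
$$z_i\text{ and }y_j\text{ share their first }p_i\text{ digits}\ \Longrightarrow\ z_i\le y_j. \tag{1}$$

No client is permanently eliminated. If client $i$ had been overlooked and in fact led by a wide margin, the instance would need only about $g_i^{-2}$ pulls. The width $w_i$ makes this oversight unlikely enough to pay for the next stage.

## 4 Performance Guarantees and Their Optimality

### 4.1 From Heterogeneity Indices to Bits

**Definition 2 (Windows).** Let $\kappa_i=\log(1/d_i)$ and $\omega_i=2\log^+(g_i/\Delta)$. The *window* of client $i$ and the *total window length* are
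$$W_i=(\kappa_i-\omega_i,\ \kappa_i]\cap(0,\infty),\qquad \Lambda=\Big|\bigcup_{i\in[N]}W_i\Big|,$$
where $|\cdot|$ is Lebesgue measure.

Since $\kappa_i\le\kappa_1\le L$, we have $0\le\Lambda\le L$. The cross gaps locate the windows, while the numbers $\omega_i$ depend only on the heterogeneity indices. Indeed, with $\bar\sigma=\max\{1,\max_{i\ne1}\sigma_{1i}\}=g_1/\Delta$,
$$\omega_1=2\log\bar\sigma,\qquad \omega_i=2\log^+\!\big(\bar\sigma\,\sigma_{i1}/\sigma_{1i}\big)\quad(i\ne1). \tag{2}$$

### 4.2 Main Results and Discussion

Let $S=\min\{s:3\epsilon_s\le\Delta\}$, which is at least 2, and let $b=\max_{2\le s\le S}(k_s-k_{s-1})$.

**Theorem 1.** *For every schedule, every $\delta\in(0,1)$ and every instance, Fed-AUDIT satisfies the following.*

- **(Consistency)** *It terminates almost surely, and outputs $a^*$ with probability at least $1-\delta$.*
- **(Sample-Complexity)** $\mathbb E[T]\le C\,4^b(L+2)^9\,n\log(n/\delta)/\Delta^2$.
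- **(Communication-Complexity)** $\mathbb E[(B-\Lambda)^+]\le CN\big(b+S\log(n(L+2)/\delta)\big)$.

An algorithm can be tailored to a single instance. We therefore state the converse for a family of instances whose gaps agree with those of $\nu$ up to constant factors.

**Theorem 2.** *For every instance $\nu$, there is a finite family $\mathcal F(\nu)$ of Bernoulli instances, each with best arm $a^*$, local gaps $g_i/8$ and cross gaps in $[d_i/16,d_i/4]$, with the following property. Let $\eta\in(0,1)$, and run any $(0,\delta)$-PAC algorithm with overhead $K$ on a uniformly random member of $\mathcal F(\nu)$. Then, with probability at least $1-2\delta-4\eta$,*
$$B\ \ge\ \Lambda(\nu)-CN\log\frac{N(L+2)K(\Delta/16)}{\eta}.$$

Passing from $\nu$ to a member of $\mathcal F(\nu)$ changes each $\sigma_{1i}$ and $\sigma_{i1}$ by a factor of at most 2. It moves each window endpoint by $O(1)$, and hence changes $\Lambda$ by $O(N)$. The two theorems therefore match.

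**Corollary 1.** *Fix $n$ and $\delta<1/2$. The following hold as $\Delta\to0$, uniformly over instances.*

*(i) With $k_s=1+s(s+1)/2$, Fed-AUDIT is sample-efficient and $\mathbb E[(B-\Lambda)^+]=O(\sqrt L\log L)$.*

*(ii) On a uniformly random member of $\mathcal F(\nu)$, every sample-efficient $(0,\delta)$-PAC algorithm uses at least $\Lambda-o(L)$ bits with probability at least $1-2\delta-o(1)$.*

*(iii) For two clients with cross gap $d$,*
$$\Lambda=\min\Big\{\log\frac1d,\ \ 2\log\max\Big\{1,\ \sigma_{12},\ \sigma_{21},\ \frac{\sigma_{21}}{\sigma_{12}}\Big\}\Big\}.$$

*Proof.* For (i), note that $b=S=O(\sqrt L)$. For (ii), take $\eta=1/L$. For (iii), both windows end at $\log(1/d)$, and (2) applies. ∎

We now discuss what the formula says.

• **(Benefit of Heterogeneity)** For two clients with both indices equal to $\sigma\ge1$, the cost is $\min\{2\log\sigma,\log(1/d)\}$. Heterogeneity saves nothing to first order until $\sigma$ falls below $d^{-1/2}$. Above this threshold, the logarithmic cost anticipated in [1] is correct, with constant 1. At $\sigma=1$, the cost is $o(\log(1/d))$.

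• **(Heterogeneity Can Hurt)** Start from $g_1=g_2=d$, where $\Lambda=0$, and reduce $g_1$ to $d^{3/2}$. This lowers $\sigma_{12}$ and leaves $\sigma_{21}=1$, yet $\Lambda$ rises to $\log(1/d)=2L/3$. Before client 1 spends $d^{-3}$ pulls on its own arms, it must be very sure that client 2 is not the winner. Both instances satisfy the one-round condition of [1].

• **(Distant Clients Matter)** Take three clients with $d_2=\Delta$, $d_3=\Delta^{1/2}$ and all $g_i=\Delta^{7/8}$. Then $W_1=W_2=(3L/4,L]$ and $W_3=(L/4,L/2]$. The third client doubles the cost, although both of its indices with client 1 tend to zero. Overlapping windows, in contrast, are paid for only once.

• **(Polylogarithmic Overhead)** Fix $H\ge1$ and take $k_{s+1}=k_s+\min\{k_s,\lceil H\log k_s\rceil\}$. Then $4^b=O(L^{2H})$ and $S\log L=(1+o(1))L/H$. Thus, for every $\gamma>0$, an overhead polylogarithmic in $1/\Delta$ already allows $\Lambda+\gamma L+o(L)$ expected bits.

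**Remark 1.** The expectation in Definition 1 is essential. If Steps 3 and 4 are deleted, the proof of Lemma 1 shows that the algorithm still stops correctly by stage $S$ with probability at least $1-\delta$. With the schedule of Corollary 1, it has then sent only $O(\sqrt L\log L)$ bits. So $\Lambda$ is the cost of controlling the expected number of pulls.

**Proof Sketch:** For Theorem 1, we show that the audited positions stay close to $\bigcup_iW_i$ and that the board is rarely erased. For Theorem 2, we hide a random binary string in the means. If one transcript were about equally compatible with many values of the digits in $W_i$, we could raise the means of client $i$ and obtain easy instances on which the algorithm runs too long. The transcript and the digits preceding $W_i$ must therefore nearly determine the digits in $W_i$. Decoding from left to right yields the union. The full proofs are in Appendices A and B.

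## 5 Robust Federated Best-Arm Identification

Following [1], we now let a group of clients sample each arm-set. Each group has at least $2f+1$ members, of which at most $f$ are Byzantine. Byzantine clients may collude. They know the instance, the rewards and all past messages, but not the server's future coin tosses. They must answer when polled, and their answers are arbitrary. Here $B$ counts all returned bits, and $T$ counts the pulls of honest clients.

Repeating every message would multiply the cost by $2f+1$. Moreover, honest members of a group see different samples, so their hashes need not agree. We address both issues by having each group simulate one client of Fed-AUDIT.

**Description of Robust Fed-AUDIT:** The server uses exactly $2f+1$ members of each group.

**1) Agreeing on Estimates:** In stage $s$, let $\zeta=\rho_s/4$. Each member samples each of its arms up to $\lceil64\rho_s^{-2}\ln(2n(2f+1)/\phi_s)\rceil$ pulls. For each arm, it computes $x=\lfloor\tilde r/\zeta\rfloor$ from its empirical mean $\tilde r$, and sends $x\bmod8$. The server announces a residue $c$ such that at least $f+1$ reports lie in $\{c,c+1\}$ modulo 8, or $c=0$ if there is none. Each member finds an integer $x^*\equiv c\pmod 8$ nearest to its own $x$. It adopts $x^*\zeta$, clipped to $[0,1]$, as its estimate of that arm.

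**2) Voting on Short Messages:** Every bit other than a tag is requested from all members, and the server takes the majority.

**3) Sending Tags Once:** If $M\ge1$ tags are needed in a stage, they are split into at most $\lceil\sqrt M\rceil$ blocks of length at most $\lceil\sqrt M\rceil$. One member, the *speaker*, sends a block, and all members vote on whether it is correct. If a majority rejects it, the next member becomes the speaker and resends the block. After $f$ rejections in a stage, the current speaker is believed without further votes.

**Theorem 3.** *Fix $n$, $f$ and $\delta$, and let $k_s=1+s(s+1)/2$. Against every adversary, Robust Fed-AUDIT is $(0,\delta)$-PAC and sample-efficient, and as $\Delta\to0$,*
$$\mathbb E[(B-\Lambda)^+]=O(L^{3/4}).$$
*The lower bound of Theorem 2 holds in this model even when no client is Byzantine.*

**Discussion:** The redundancy needed for robustness multiplies the number of samples, but it affects only the lower-order terms of the communication. The proof is in Appendix C.

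## 6 Conclusion and Future Work

We determined the first-order upload cost of sample-efficient federated best-arm identification, with and without Byzantine clients. This gives the arm-heterogeneity indices a meaning that does not depend on any algorithm. Several questions remain.

- We have not determined the $o(L)$ term, which matters when $\Lambda$ is small.
- Our sample bound scales as $n/\Delta^2$. When $n$ grows, one would prefer the sum of the inverse squared gaps, and the windows may change.
- We do not know whether $\Lambda$ remains the answer when the server's random bits are charged, or when Byzantine clients may stay silent indefinitely.

## Appendix A: Proof of Theorem 1

The proof has three steps.

- **Step 1:** Accurate estimates and right comparisons give the correct output (Lemma 1).
- **Step 2:** The audit makes stages after $S$ very unlikely (Lemmas 2 and 3).
- **Step 3:** The audited positions lie close to the windows (Lemma 4).

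Draw all rewards in advance. Stage $s$ is *accurate* if all its estimates are within $\rho_s$ of the true means. By Hoeffding's inequality, this fails with probability at most $\phi_s$. In an accurate stage, $|\hat m_i-m_i|\le\rho_s$ and $|\hat g_i-g_i|\le2\rho_s\le\epsilon_s/8$. The definition of $S$ gives
$$k_{S-1}<L+4,\qquad k_S<\min\{L+4+b,\ 2L+8\}. \tag{3}$$

For use in Appendix C, we allow the estimates of an accurate stage to depend arbitrarily on $V$, the vectors $u_p$ and the past. They must only be fixed before that stage's comparison coins are drawn. In inaccurate stages, we use nothing about the messages except their lengths.

**Lemma 1.** *In an accurate stage, the empirically best arm of a dominating client is $a^*$. If also $s\ge S$, then client 1 dominates and $\hat g_1\ge g_1/2$; if moreover all comparisons of the stage are right, the algorithm stops in Step 2. The probability of a wrong output is at most $\delta$.*

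*Proof.* If $y_j\ge y_i+2$, then $\hat m_j-\hat m_i>\epsilon_s$. Hence the best estimate of a dominating client exceeds every other estimate by at least $\epsilon_s>2\rho_s$, and it belongs to $a^*$.

If $s\ge S$, then $\hat m_1-\hat m_i\ge3\epsilon_s-2\rho_s\ge2\epsilon_s$ for $i\ne1$. Also $\hat g_1\ge g_1-2\rho_s\ge\max\{\epsilon_s,g_1/2\}$. So client 1 dominates.

With right comparisons, Step 2 stops exactly when some client dominates, and that client is the leader. A wrong output thus requires an inaccurate stage or a wrong comparison. This has probability at most $\sum_s(\phi_s+\delta k_s^{-3})\le\delta$. ∎

**Lemma 2.** *If two fixed strings differ within their first $p$ digits, their tags agree on all of $I(p,w)$ with probability at most $2^{-w}$.*

*Proof.* Let $q\le p$ be the first position where they differ. Their tags differ at $q$, so we may assume $q\notin I(p,w)$. Then $I(p,w)$ consists of $w$ positions $q'>q$. At each of these the preceding prefixes differ, so the sum of the two tags is a fair bit determined by $u_{q'}$. These $w$ bits are independent. ∎

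**Lemma 3.** *For $s\ge S$, stage $s+1$ is executed with probability at most $\phi_s+36\,\epsilon_{s+1}^2/(k_s^{11}g_1^2)$.*

*Proof.* Write $k=k_s$ and $w=\lceil\log(Nk^{12}g_1^2/(4\epsilon_{s+1}^2))\rceil$. Let $Y_i$ be the set of $k$-digit strings among the three consecutive integers starting at $\lfloor(m_i-\rho_s+V)/\epsilon_s\rfloor$. These sets are independent of the vectors $u_p$. In an accurate stage, $y_i,y_i+1\in Y_i$, and $w_1\ge w$ by Lemma 1.

Say that a *collision* occurs if, for some $i\ne1$ and $p\le k$, a string of $Y_1$ and a string of $Y_i$ differ within their first $p$ digits but have the same tags on $I(p,w)$. By Lemma 2, this has probability at most
$$9Nk\,2^{-w}\le36\,\epsilon_{s+1}^2/(k^{11}g_1^2).$$

Suppose that stage $s$ is executed, is accurate, has no collision, and does not stop in Step 2. Recall that client 1 dominates.

**Case 1: $j\ne1$.** Then $z_1\ge y_1>y_j$. By (1), $z_1$ and $y_j$ differ within their first $p_1$ digits. Since $J_1\supseteq I(p_1,w)$, client 1 objects.

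**Case 2: $j=1$.** The leader is resolved, so some $i\neq1$ has $p_i=k$. We have $z_i\le y_i+1<y_1$ and $J_i\supseteq I(k,w)$. Hence client $i$ objects.

In both cases Step 4 is executed, and it stops the algorithm. ∎

Call stage $s$ *centered* if
$$\operatorname{dist}(m_1+V,\ 2^{2-p}\mathbb Z)>2^{2-p}/k_s^4\qquad\text{for all }1\le p\le k_s. \tag{4}$$
This fails with probability at most $2/k_s^3$. An executed stage is *good* if it is accurate and centered and all its comparisons are right. Otherwise it is *bad*. Thus
$$\mathbb P(\text{stage }s\text{ is executed and bad})\le4/k_s^3. \tag{5}$$

In a good stage, (4) with $p=k_s$ shows that $y_1=\lfloor(m_1+V)/\epsilon_s\rfloor$ and that no $y_i$ is larger. Hence $y_j=y_1$ consists of the first $k_s$ digits of the fixed number $(m_1+V)/4$. All screening assertions are true, so nobody objects.

**Lemma 4.** *Let $e=8+2b+\log(Nk_S^{16})$. Every position audited in a good stage lies in $\bigcup_i(\kappa_i-\omega_i-e,\ \kappa_i+4]$.*

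*Proof.* By Lemma 1, a good stage with an audit has $s<S$. Write $k=k_s$, $\epsilon=\epsilon_s$ and $\rho=\rho_s$. The audited set is a union of sets $I(p,w_i)$ with $i$ resolved, of two kinds:

- $i\ne j$ and $p=p_i$;
- $i=j$ and $p=k$, where $p_{i'}=k$ for some $i'\ne j$.

We first show that each such pair $(i,p)$ satisfies
$$\min\{k,\kappa_i\}-4\log k\ \le\ p\ \le\ \kappa_i+4. \tag{6}$$

For the upper bound, suppose that $i\ne1$. Then $y_1-y_i\le2^{k-p}$, because either $i=j$, or $z_i$ shares its first $p$ digits with $y_1$. Therefore
$$d_i\le(2^{k-p}+1)\epsilon+2\rho\le12\cdot2^{-p},$$
which gives $p\le\kappa_i+4$. If $i=1$, then $p=k$ and some $i'\neq1$ has $y_1-y_{i'}\le1$. (Take $i'=j$ if $j\ne1$, and otherwise take a client with $p_{i'}=k$.) The same calculation gives $k\le\kappa_{i'}+4\le\kappa_1+4$.

The lower bound is immediate if $p=k$. If $p<k$, then $i\notin\{1,j\}$, and the strings $y_i+1<y_1$ first differ at position $p+1$. Let $x$ be the largest multiple of $2^{1-p}$ not exceeding $m_1+V$. Then $(y_i+1)\epsilon\le x-\epsilon$, so $m_i+V<x$. By (4),
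$$d_i>m_1+V-x>2^{1-p}/k^4.$$
This proves (6).

Since $i$ is resolved, $\hat g_i\le2g_i$. Using $k_{s+1}\le k+b$ and $2\log g_i\le\omega_i-2L$, we obtain
$$w_i\le\omega_i-2(L-k)+2b+\log(Nk^{12}).$$
Together with (6), this gives
$$p-w_i\ge\min\{k,\kappa_i\}+2(L-k)-\omega_i-2b-\log(Nk^{16}).$$
If $k\ge\kappa_i$, the first two terms sum to at least $\kappa_i-8$, by (3). If $k<\kappa_i$, they sum to $2L-k\ge\kappa_i$. In either case $p-w_i\ge\kappa_i-\omega_i-e$. ∎

*Proof of Theorem 1.* We have $t_s\le Ck_s^9\epsilon_s^{-2}\log(n/\delta)$, $k_{s+1}\le2k_s$ and $\epsilon_{s+1}^{-2}\le2^{4k_s}$. Lemma 3 therefore gives
$$\mathbb E[T]\le nt_S+Cn\log(n/\delta)\sum_{s\ge S}\big(k_s^92^{-k_s}+k_s^{-2}g_1^{-2}\big).$$
The sum is at most $C/\Delta^2$. By (3), $t_S\le C4^b(L+2)^9\log(n/\delta)/\Delta^2$. This proves the sample bound and almost sure termination. Consistency follows from Lemma 1.

Next we count tags. By Lemma 4, good stages audit at most $\Lambda+N(e+5)$ distinct positions. A position is sent again only after an erasure. If stages $s-1$ and $s$ are both good, the earlier leader's string is a prefix of the later one's, so stage $s$ has no erasure. We may thus charge to a bad stage $s$ its own tags, and the entries erased in stages $s$ and $s+1$. This is at most $3k_s$ bits. Writing $M_s$ for the number of tags sent in stage $s$, we get
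$$\sum_sM_s\le\min\{k_S,\ \Lambda+N(e+5)\}+3\sum_{s\text{ bad}}k_s. \tag{7}$$

A fallback occurs only in a bad stage and costs $Nk_s$ bits. By (5), $\mathbb E\sum_{s\text{ bad}}k_s\le C$.

The output label costs $\lceil\log n\rceil$ bits. All remaining messages of stage $s$ total at most $CN\log(Nk_s/\delta)$ bits. For $s\ge S$, stage $s+1$ is executed only if stage $s$ is bad. By (5), the remaining messages of stages after $S$ cost at most $CN\log(N/\delta)$ bits in expectation. Adding these contributions and using (3) completes the proof. ∎

## Appendix B: Proof of Theorem 2

After constructing the family, we proceed in three steps.

- **Step 1:** Most runs make many pulls (Lemma 5).
- **Step 2:** Such runs nearly determine the digits in each window, given the earlier digits (Lemma 6).
- **Step 3:** A short transcript cannot do this for many instances (Lemma 7).

**The family.** Let $h_i=\lceil\kappa_i\rceil$ and $h=h_1=\max_{i\ne1}h_i$, so that $d_i/2<2^{-h_i}\le d_i$. For a binary string $c$, write $[c]=\sum_qc_q2^{-q}$. For $\theta\in\{0,1\}^h$, let $\theta^{(i)}$ be its prefix of length $h_i$. In the instance $\nu_\theta$, arm $\ell\in\mathcal A_i$ is Bernoulli with mean
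$$\frac12+\frac18\Big([\theta^{(i)}]-2^{-h_i}\mathbf 1\{i\ne1\}-(m_i-r_\ell)\Big). \tag{8}$$

These means lie in $[1/4,5/8]$, and the local gaps are $g_i/8$. The cross gap of client $i\ne1$ lies in $[2^{-h_i}/8,\ 2^{-h_i}/4)$, and that of client 1 is $2^{-h}/8$. So $\mathcal F(\nu)=\{\nu_\theta\}$ has the stated gaps, and every $\nu_\theta$ has global gap at most $\Delta/8$. Throughout this appendix, $g_i,d_i,\Delta$ refer to $\nu$, and $K$ abbreviates $K(\Delta/16)$.

Let $v_i=\min\{h_i,\lfloor\omega_i\rfloor\}$, and let $\Lambda'$ be the size of $\bigcup_iI(h_i,v_i)$. The interval $(h_i-v_i,h_i]$ covers all of $W_i$ except a part of length at most 2. Hence $\Lambda-2N\le\Lambda'\le h$.

Put $t_0=\eta^2/\Delta^2$. A run is *long* if it terminates and some client makes more than $t_0$ pulls.

**Lemma 5.** *For every $\theta$, $\mathbb P_\theta(\text{long})\ge1-2\delta-\eta$.*

*Proof.* Obtain $\nu'$ from $\nu_\theta$ by adding $\Delta/4$ to the mean of a second-best arm. This arm becomes the unique best arm, and its mean lies in $[1/4,7/8]$. The inequality $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ bounds the divergence per pull by $\Delta^2$.

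Let $\mathcal E$ be the event that the algorithm outputs $a^*$ and the run is not long. It is determined by the coins and the first $\lfloor t_0\rfloor$ rewards of each arm. By Pinsker's inequality,
$$\mathbb P_\theta(\mathcal E)\le\mathbb P_{\nu'}(\mathcal E)+\sqrt{t_0\Delta^2/2}\le\delta+\eta.$$
Under $\nu_\theta$, the output is $a^*$ with probability at least $1-\delta$. The claim follows. ∎

**Records.** Condition on the server's coins $\xi$. The bits returned so far then determine the server's next action, and the bit strings on which it halts form a prefix-free set. A *record* $\pi$ consists of such a string and $N$ flags, which indicate the clients that made more than $t_0$ pulls. The record determines whether the run is long. At most $2^{\beta+N}$ records have $B\le\beta$.

A run has record $\pi$ exactly when each client, given the messages prescribed by $(\xi,\pi)$, produces its prescribed bits and flag. These $N$ events depend on independent rewards and coins. Therefore
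$$\mathbb P_\theta(\pi\mid\xi)=\prod_{i}F_i(\pi,\theta^{(i)}), \tag{9}$$
with factors $F_i\in[0,1]$ that also depend on $\xi$. If client $i$ alone uses another string $c'$ in (8), only its own factor changes, to $F_i(\pi,c')$.

For fixed $(\xi,\pi)$ and $c\in\{0,1\}^{h_i}$, define two quantities.

- The *label* of $c$ is $\lambda_i(c)=\lfloor\log(1/F_i(\pi,c))\rfloor\in\{0,1,\dots,\infty\}$.
- The *rank* $R_i(c)$ is the number of strings $c'>c$ that have the same label and the same first $h_i-v_i$ digits as $c$.

Here strings are ordered as integers.

**Lemma 6.** *For every $\theta$ and $i$, $\ \mathbb E_\theta\big[R_i(\theta^{(i)})\,\mathbf 1\{\text{long}\}\big]\le1538K/\eta^2$.*

*Proof.* If $v_i=0$, the rank is zero. Otherwise $g_i>\Delta$ and $2^{v_i}\le g_i^2/\Delta^2$. Let $c=\theta^{(i)}$. Each string that the rank can count has the form $c+u$ with $1\le u<2^{v_i}$. The values $u=1,2$ contribute at most 2 in total.

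For such a string with $u\ge3$, let $\nu^u$ be the instance in which client $i$ alone uses $c+u$ in (8). Its means rise by $u2^{-h_i}/8$, so its best arm leads all other clients' arms by at least $(u-2)2^{-h_i}/8$. Since $2^{-h_i}>\Delta/2$, the global gap of $\nu^u$ is at least
$$\tfrac1{16}\min\{g_i,(u-2)\Delta\}\ge\Delta/16.$$
The overhead assumption and Markov's inequality give
$$\mathbb P_{\nu^u}(\text{long})\le\frac{256K}{\eta^2}\Big(\frac{\Delta^2}{g_i^2}+\frac1{(u-2)^2}\Big). \tag{10}$$

Equal labels imply $F_i(\pi,c)\le2F_i(\pi,c+u)$. Summing (9) over long records and averaging over $\xi$, we obtain
$$\mathbb P_\theta\big(\text{long},\ \lambda_i(c+u)=\lambda_i(c)\big)\le2\,\mathbb P_{\nu^u}(\text{long}).$$
Summed over $u$, the parenthesis in (10) is at most $2^{v_i}\Delta^2/g_i^2+\sum_{a\ge1}a^{-2}\le3$. The expectation is thus at most $2+1536K/\eta^2$. ∎

Set $\bar R=1538NK/\eta^3$ and $D=\lceil h+N+\log(1/\eta)\rceil$. Call $\theta$ *simple* for $(\xi,\pi)$ if $\lambda_i(\theta^{(i)})<D$ and $R_i(\theta^{(i)})\le\bar R$ for every $i$.

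**Lemma 7.** *At most $2^{h-\Lambda'}\big(D(\bar R+1)\big)^N$ strings are simple for a given $(\xi,\pi)$.*

*Proof.* It suffices to show that $\theta$ is determined by its $N$ labels, its $N$ ranks, and its digits outside $\bigcup_iI(h_i,v_i)$. Suppose that two distinct strings share these data. The first position where they differ lies in some $I(h_i,v_i)$. Their prefixes of length $h_i$ are then distinct, agree on the first $h_i-v_i$ digits, and have the same label. The smaller prefix therefore has strictly larger rank, which is a contradiction. ∎

*Proof of Theorem 2.* Let $\theta$ be uniform, and put
$$\beta=\Lambda'-N\log\big(2D(\bar R+1)\big)-\log(1/\eta)\le h.$$
A long run with $B\le\beta$ falls into one of three cases.

1. Some rank exceeds $\bar R$. By Lemma 6, Markov's inequality and a union bound, this has probability at most $\eta$.
2. Some label is at least $D$. By (9), the record then has conditional probability at most $2^{-D}$. Such records have total probability at most $2^{h+N-D}\le\eta$.
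3. The string $\theta$ is simple for its record. By Lemma 7, this has probability at most
$$2^{-h}\cdot2^{\beta+N}\cdot2^{h-\Lambda'}\big(D(\bar R+1)\big)^N=\eta.$$

With Lemma 5, we conclude that $\mathbb P(B>\beta)\ge1-2\delta-4\eta$. Since $\Lambda'\ge\Lambda-2N$ and $h\le L+1$, we have $\beta\ge\Lambda-CN\log(N(L+2)K/\eta)$. ∎

## Appendix C: Proof of Theorem 3

We now call stage $s$ *accurate* if every empirical mean of every honest member has error less than $\zeta/2=\rho_s/8$. By Hoeffding's inequality, this fails with probability at most $\phi_s$.

**Lemma 8.** *In an accurate stage, the honest members of each group adopt identical estimates, all within $\rho_s$ of the true means. Every message that the server accepts from a group is the one that a Fed-AUDIT client with these estimates would send.*

*Proof.* Fix an arm. The honest integers $x$ differ by at most 1, and there are at least $f+1$ of them, so a suitable residue exists. For any suitable $c$, some honest member has $x\in\{x^*,x^*+1\}$ for an integer $x^*\equiv c\pmod8$. Every honest $x$ is then within 2 of $x^*$, so all honest members select $x^*$. The estimate $x^*\zeta$ has error at most $2\zeta+\zeta/2<\rho_s$, and clipping does not increase the error.

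With ties broken in a fixed way, a client's messages in a stage are determined by its estimates and the server's messages. The honest members therefore agree on every message, and they decide every vote. In particular, a block put to a vote is accepted exactly when it is correct. Only Byzantine speakers are rejected, so the speaker after $f$ rejections is honest. ∎

*Proof of Theorem 3.* By Lemma 8, the simulated run meets the conditions stated at the start of Appendix A. Thus Lemmas 1–4 and the bounds (5) and (7) apply to it. For fixed $n,f,\delta$, the simulation multiplies the pulls of each stage by at most a constant. Consistency and sample-efficiency follow.

Agreement costs $3n(2f+1)$ bits per stage, and every other message except the tags is repeated $2f+1$ times. As in the proof of Theorem 1, these cost $O(\sqrt L\log L)$ bits in expectation.

In any stage with $M_s\ge1$, accurate or not, transferring the tags costs at most
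$$M_s+f\lceil\sqrt{M_s}\,\rceil+(2f+1)\big(\lceil\sqrt{M_s}\,\rceil+f\big)\le M_s+C(f+1)^2\sqrt{M_s}$$
bits. By (5) and (7),
$$\mathbb E\Big(\sum_sM_s-\Lambda\Big)^+=O(\sqrt L),\qquad \mathbb E\sum_sM_s\le k_S+C.$$
After stage $S$, tags are sent only in bad stages, so $\mathbb E\sum_{s>S}M_s\le C$. The Cauchy–Schwarz and Jensen inequalities now give
$$\mathbb E\sum_s\sqrt{M_s}\le\sqrt{S(k_S+C)}+C=O(L^{3/4}).$$
This proves the upper bound.

For the lower bound, run any robust algorithm with no Byzantine clients, and let one client simulate each group. This is an algorithm in the model of Section 2 with the same $B$, $T$ and output, so Theorem 2 applies. ∎
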